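# Non-Redundant Subgroup Discovery Needs Superpolynomial Memory or Delay Unless Solution Sets Are Compressible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boley and Grosskreutz gave two algorithms that list one subgroup description per extension equivalence class, both in polynomial time per class of the search space. The first runs in polynomial space but only approximates the shortest descriptions. The second is exact and supports a length-limit, but it stores every class it visits. We show that this trade-off is inherent for deterministic algorithms, assuming that the solutions of a Boolean circuit cannot in general be listed in output-polynomial time from polynomial-size advice. This assumption follows from keyless multi-collision resistant hashing with a polynomial collision bound, and also from **UP** ⊄ **E**/poly. Under it, polynomial space and polynomial time per class do not suffice to list minimum representatives, even if classes may be repeated. Nor do they suffice to list non-redundant descriptions within a given length-limit, even if these need not be minimum. Both results hold for arbitrary output order, binary attributes, and the binomial test quality function.

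## 1 Introduction

Subgroup discovery asks for conjunctions of attribute/value constraints that select an unusual part of a dataset. Many conjunctions can select the same records. Boley and Grosskreutz [4] therefore proposed to search the resulting equivalence classes and to report exactly one shortest description of each interesting class.

Let $N$ be the number of classes in the search space of a dataset with $n$ attributes and $m$ records. Both algorithms of [4] take time $O(Nn^2m^2)$. The first combines closed set listing with greedy set covering. It needs space $O(nm)$, but its descriptions can be too long by a logarithmic factor, and it does not prune by description length. The second is a breadth-first search that has neither defect. It needs space $O(Nnm)$, and it ran out of memory on three of the ten datasets studied there.

We ask whether a single algorithm can have the advantages of both. To locate the difficulty we consider two relaxations of the original task.

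*Problem 1 (MINIMUM-REPRESENTATIVES). Given* a dataset and a quality threshold, *list* at least one minimum representative of each interesting class, and nothing else. Classes may be repeated.

*Problem 2 (LENGTH-LIMITED-REPRESENTATIVES). Given* in addition a length-limit $\ell$, *list* exactly one description of length at most $\ell$ for each interesting class that has one, and nothing else. The descriptions need not be minimum.

The breadth-first algorithm solves both problems.

*Results and Contribution* We prove that neither problem has a deterministic algorithm with time $N\cdot\mathrm{poly}(n,m)$ and space $\mathrm{poly}(n,m)$, unless *solution sets are compressible*. The latter means that every Boolean circuit has a polynomial-size advice string from which all its satisfying assignments can be listed in output-polynomial time. The reduction is quantitative: the memory of the listing algorithm becomes the advice (Theorem 9). Under the same assumption, the distinct unions of at most $\ell$ sets of a family, each given by such a subfamily, cannot be listed with polynomial delay in polynomial space, although polynomial delay alone is easy (Corollary 11).

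The **NP**-hardness of finding one minimum representative [4] does not give such a bound. A listing algorithm chooses its own order, and it can afford exponential time on rare hard classes. Moreover, each gadget added to make classes hard multiplies the number of classes, and the algorithm may be able to run through the new ones cheaply.

We overcome this with a dataset in which the minimum length of a class depends on hash values of the class itself, including the parts that belong to the hashing gadgets. Every sufficiently large set of classes then has almost uniform hash values under almost all seeds. A correct algorithm has to deviate from uniformity under the seeds that encode solutions of a given circuit. These solutions can therefore be decoded from a few short segments of its run.

*Prior Work* Closed descriptions can be listed with polynomial delay in polynomial space [15]. The memory problem of [4] was taken up by Grosskreutz and Paurat [9], who use iterative deepening for the related task of finding the top-$k$ relevant subgroups.

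The tension between delay and memory goes back to Johnson, Yannakakis, and Papadimitriou [12]. Strozecki [14] surveys the common sources of exponential space in enumeration. One of them, buffering the output to regularize the delay, was removed by Capelli and Strozecki [6], whose method does not eliminate duplicates. Space lower bounds are known when solutions are accessible only through a sampling oracle [8]. We know of no earlier result, conditional or not, that excludes polynomial delay in polynomial space for a natural polynomial-delay problem with explicit input and free output order.

Our assumption is a worst-case form of the incompressibility assumptions of Bitansky, Kalai, and Paneth [2] and of Bitansky and Lin [3]. The proof borrows several tools. Cutting a run into segments is the method of Borodin and Cook [5]. Our gadgets use a theorem of Hall [11] and a convexity argument in the spirit of the packing lemma of [7]. The decoding step uses Parvaresh–Vardy codes [13] as analyzed in [10].

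## 2 Basic Definitions

*Subgroup Descriptions* A **dataset** $\mathcal D$ is a multiset of records labeled $+$ or $-$. All our attributes are binary. A **description** $H$ is a set of constraints $(A=0)$ or $(A=1)$, and its **length** is $|H|$. Its **extension** $\mathcal D[H]$ consists of the records that satisfy all its constraints. Descriptions with the same extension form a **class**, whose shortest members are its **minimum representatives**.

*Subgroup Quality* Let $\mathcal D^+$ denote the positive records. As in [4] we use the binomial test quality function and its optimistic estimator

$$q(H)=\sqrt{\frac{|\mathcal D[H]|}{|\mathcal D|}}\left(\frac{|\mathcal D^+[H]|}{|\mathcal D[H]|}-\frac{|\mathcal D^+|}{|\mathcal D|}\right),\qquad \hat q(H)=\sqrt{\frac{|\mathcal D[H]|}{|\mathcal D|}}\left(1-\frac{|\mathcal D^+|}{|\mathcal D|}\right),$$

with $q(H)=0$ for an empty extension. Given a threshold $q^*$, a class is **interesting** if $q\ge q^*$. The **search space** consists of the classes with $\hat q\ge q^*$, and $N$ is their number.

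*Algorithms* Algorithms are deterministic, with read-only input and write-only output. A description is assembled in memory and printed in one step. Space $S$ means that a configuration can be encoded in $S$ bits. We only require that a step can be simulated in time polynomial in $S$ and the input size. This covers Turing machines and the usual random access machines.

*Compressibility* Circuits have fan-in two, and their size includes the input gates. A **solution** of a circuit is an input that it accepts.

**Definition 1 (Compressibility).** *Solution sets are **compressible** if there is an algorithm, the decoder, with the following property. Every circuit of size $s$ with $K$ solutions has an advice string of length $\mathrm{poly}(s)$ from which the decoder lists these solutions in time $\mathrm{poly}(s,K)$.*

The advice may depend on the circuit in an arbitrary way. Compressibility would follow from **NP** ⊆ **P**/poly, by backtracking with a satisfiability circuit. The next lemma gives two reasons to expect that it fails. Here **E**/poly denotes time $2^{O(t)}$ with $\mathrm{poly}(t)$ bits of advice on inputs of length $t$.

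**Lemma 1** *Suppose that solution sets are compressible.*

*(a) For every polynomial-size circuit family $h_t\colon\{0,1\}^{2t}\to\{0,1\}^t$ there is a constant $a$ such that, for every $c$, some polynomial-time algorithm with $t^a$ bits of advice prints $t^c$ distinct inputs with the same hash value, for all large $t$.*

*(b)* **UP** ⊆ **E**/poly.

*Proof.* (a) Some value $y$ has at least $2^t$ preimages. For a suitable $x_0$, the circuit testing "$h_t(x)=y$ and $x\le x_0$" has exactly $t^c$ solutions. Its size is bounded by a polynomial that does not depend on $c$.

(b) The circuit that verifies instance/witness pairs for instances of length $t$ has at most $2^t$ solutions. List them and look up the given instance. □

Statement (a) contradicts keyless multi-collision resistance [2] with a polynomial collision bound. That notion requires the number of colliding inputs found by any polynomial-time adversary to be bounded by a fixed polynomial in $t$ and the length of its advice.

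*Parameters* From now on we fix a circuit $C$ of size $s\ge2$ with solution set $W$ and $K=|W|\ge1$. Let $\kappa$ be the absolute constant of Lemma 3 below, and let $\lambda=3\kappa+3$. Let $b$ be the least power of two with $b\ge s^{c_0}$, where $c_0$ is a sufficiently large absolute constant. Set

$$g=b-1,\qquad \ell=g^2,\qquad d=b^3,$$

and let $F$ be the field with $d$ elements. Let $r$ be the least integer with $d^r\ge400\,dK$, and set

$$k=12r,\qquad p=d^{-r}.$$

Then $r\le s+2$ and $d^k\le(400d^2K)^{12}=\mathrm{poly}(s,K)$. For large $c_0$ we also have

$$g>4k^4,\qquad \lambda\le\sqrt b,\qquad 400\,ks\le d^{1/16}. \tag{1}$$

## 3 Sketches as Covering Problems

In this section we build a covering problem that computes a short sketch of a string and passes it to a circuit. It uses only a constant number of elements per symbol, and *this constant does not depend on the size of the symbols*. That will allow us to feed the construction its own elements.

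We consider strings $z\in(F^\lambda)^\ell$. Their positions $i\in\mathbb Z_\ell$ are called **slots** and their entries $z_i\in F^\lambda$ **symbols**.

**Lemma 2** *There are four partitions of the slots, each into $g$ **lines** of $g$ slots, such that any $k$ slots meet at least $k$ of the $4g$ lines.*

*Proof.* Choose the partitions independently and uniformly at random, with numbered lines. Fix $k$ slots and $k$ lines. In one partition, all these slots fall into these lines with probability at most $(k/g)^k$. Hence the claim fails with probability at most
$$g^{2k}(4g)^k(k/g)^{4k}=(4k^4/g)^k<1. \qquad □$$

Fix such lines and an order of the slots within each line. Concatenating the symbols of $z$ along a line $L$ gives the coefficient vector of a polynomial $z_L$ over $F$ of degree less than $\lambda g$. For $\alpha=(\alpha_L)_L\in F^{4g}$, the **sketch** of $z$ is

$$\mathrm{sk}_\alpha(z)=\big(z_L(\alpha_L)\big)_L\in F^{4g}.$$

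**Definition 2 (Checker).** *A **checker** consists of a set $P$ of **cells** and, for each slot and each symbol, a list of **options**. An option is a subset of $P$ carrying a label. The checker **accepts** $z$ if one can choose, for each slot $i$, one option from the list for $(i,z_i)$ such that the chosen options cover $P$.*

We use the following theorem of Hall [11]. *If $f_1,\dots,f_b$ are elements of an abelian group of order $b$, not necessarily distinct, whose sum is zero, then the group has an ordering $u_1,\dots,u_b$ for which the elements $u_t+f_t$ are pairwise distinct.*

**Lemma 3** *There is an absolute constant $\kappa$, independent of $\lambda$ and $b$, with the following property. For every circuit $V(\alpha,y,x)$ of size at most $b^2$, where $\alpha,y\in F^{4g}$ and $x$ is a bit string, there is a checker that accepts $z$ if and only if*
$$V(\alpha,\mathrm{sk}_\alpha(z),x)=1\quad\text{for some }\alpha,x.$$
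*It has exactly $\kappa\ell$ cells, $O(d^8)$ options per list, and $O(1)$ cells per option. The labels of any accepting choice specify such $\alpha$ and $x$.*

*Proof.* Fix a basis of $F$ over $\mathbb F_2$ and split each element into three digits of $\log_2b$ bits. We read a digit either as an integer in $\{0,\dots,b-1\}$ or as an element of the group $\mathbb G=\mathbb F_2^{\log_2 b}$. Addition in $F$ is digitwise addition in $\mathbb G$. We describe the checker through *players*, each of which makes one choice and thereby covers $O(1)$ cells.

*Arrays.* For each line $L$ and each of the three digit positions, create four arrays of cells. The arrays $I^+$ and $I^-$ are indexed by $\{-b,\dots,2b\}$, and the arrays $J$ and $J'$ are indexed by $\mathbb G$. Given $\alpha$ and $y$, let $a$ and $c$ be the relevant digits of $\alpha_L$ and $y_L$. Call the following cells *open*:

$$I^+[t+a]\text{ and } I^-[t-a]\ \ (1\le t\le g),\qquad J[u]\ \ (u\ne0),\qquad J'[u]\ \ (u\ne c).$$

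Each array has exactly $g$ open cells.

*Gate players.* Extend $V$ so that each array cell has its own gate, whose value is 1 exactly if the cell is not open. The $b$ indicator bits of a digit and their prefix disjunctions can be computed with $O(b)$ gates. So the extended circuit has size $O(b^2)=O(\ell)$. At the cost of a constant factor, we may assume that it has fan-out two.

Create two cells $e_0,e_1$ for each wire $e$, and one player for each gate. The player chooses values for its incoming wires and for itself, consistently with the gate's function. An input gate may choose either value, and the output gate of $V$ must have value 1. The player covers

- $e_j$ for each outgoing wire $e$, where $j$ is its own value;
- $e_{1-j}$ for each incoming wire $e$, where $j$ is the value it chose for $e$;
- its array cell, if it has one and its own value is 1.

Both cells of a wire are covered exactly if its two ends agree. Thus all wire cells are covered exactly if the choices describe an accepting evaluation on some input $(\alpha,y,x)$. The array cells left uncovered by the gate players are then precisely the open ones.

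*Line players.* Each line $L$ has players $t=1,\dots,g$, one for each of its slots. Let $(\zeta_0,\dots,\zeta_{\lambda-1})$ be the symbol in the slot of player $t$. The player chooses two field elements $\alpha'$ and $u$ and computes

$$f=\sum_{j=0}^{\lambda-1}\zeta_j\,(\alpha')^{\lambda(t-1)+j}.$$

For each digit position, let $a_t,u_t,f_t$ be the digits of $\alpha',u,f$. In the arrays for $L$ and this position, the player covers

$$I^+[t+a_t],\qquad I^-[t-a_t],\qquad J[u_t],\qquad J'[u_t+f_t].$$

If all players of $L$ choose $\alpha'=\alpha_L$, their values $f$ sum to $z_L(\alpha_L)$.

*Soundness.* Suppose that all cells are covered, and fix a line and a digit position. In each array, the $g$ line players cover the $g$ open cells bijectively. Summing the indices in $I^+$ gives $\sum_t a_t=ga$. Summing the squared indices in $I^+$ and $I^-$ gives

$$2\sum_t t^2+2\sum_t a_t^2=2\sum_t t^2+2ga^2.$$

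Hence $\sum_t(a_t-a)^2=0$. This holds for every digit position, so all players of $L$ chose $\alpha'=\alpha_L$. Comparing the sums of the indices in $J$ and $J'$ gives $\sum_t f_t=-c=c$ in $\mathbb G$. Therefore $y=\mathrm{sk}_\alpha(z)$.

*Completeness.* Let $y=\mathrm{sk}_\alpha(z)$ and $V(\alpha,y,x)=1$. The gate players follow this evaluation, and the players of $L$ choose $\alpha'=\alpha_L$. In each digit position, the elements $f_1,\dots,f_g$ and $f_b:=c$ sum to zero. Take the ordering from Hall's theorem and translate it so that $u_b=0$. Then $u_1,\dots,u_g$ exhaust $\mathbb G\setminus\{0\}$, and the corresponding elements $u_t+f_t$ exhaust $\mathbb G\setminus\{c\}$. All open cells are covered.

*Forming the checker.* Each slot has four line players. Distribute the gate players so that each slot receives $O(1)$ of them. An option of a slot is labeled by a tuple of choices of its players and consists of the cells they cover. There are $O(\ell)$ cells in total, and none of the constants depends on $\lambda$. To reach exactly $\kappa\ell$ cells, add at most $\kappa$ dummy cells per slot and include them in all options of that slot. □

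## 4 Datasets That Sketch Their Own Classes

We now give every cell a value in $F$, so that a typical class is an assignment of values to all cells. We use four checkers, each of which reads the values of all cells except its own.

The four checkers are indexed by **modes** $\beta\in\{0,1\}^2$. For each mode, let $P^\beta$ be a set of $\kappa\ell$ cells, divided into parts $P^\beta_i$ of size $\kappa$ for $i\in\mathbb Z_\ell$. Let $U$ be the disjoint union of the four sets $P^\beta$ and of three further cells $o_i,l^1_i,l^2_i$ for each slot $i$. Define

$$R_{\beta,i}=\{o_i,\ l^1_{i+\beta_1},\ l^2_{i+\beta_2}\}\cup\bigcup_{\beta'\ne\beta}P_i^{\beta'}.$$

These sets have size $\lambda$, and for fixed $\beta$ they partition $U\setminus P^\beta$. Fix an order within each of them.

Let $\mathcal X=F^U$. The **view** $z^\beta(X)$ of $X\in\mathcal X$ is the string whose $i$-th symbol lists the values of $X$ on $R_{\beta,i}$. Since the sets $P^\beta$ are disjoint,

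$$\text{any two of the four views determine }X. \tag{2}$$

Note that $\mathcal X$ and the views do not depend on the checkers.

**Construction 1** *Let four checkers as in Lemma 3 be given, with cell sets $P^\beta$. A **tile** is a partial map from $U$ to $F$ of one of the following two kinds.*

- *A **small tile** assigns one value to one cell.*
- *A **large tile** for mode $\beta$ and slot $i$ assigns a symbol $\zeta$ to $R_{\beta,i}$, and arbitrary values to the cells of one option from the list of checker $\beta$ for $(i,\zeta)$. It is labeled with $\beta$, $i$, and the label of that option.*

*The dataset has a binary attribute $A_\tau$ for every such tile $\tau$. Its records are*

- *a negative record $D_{e,a}$ for each $e\in U$ and $a\in F$, in which $A_\tau=0$ exactly if $\tau$ assigns to $e$ a value different from $a$;*
- *$3|U|d$ negative all-zero records;*
- *$12|U|d$ positive all-one records.*

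*The quality threshold is $q^*=1/7$.*

The dataset has size $d^{O(1)}=s^{O(1)}$, with an absolute exponent. We identify a set of tiles with the description consisting of their constraints $(A_\tau=1)$. For $X\in\mathcal X$, let $[X]$ be the class of the set of all small tiles that agree with $X$. We call these classes **full**.

**Lemma 4** *The dataset of Construction 1 has the following properties.*

*(a) The full classes are distinct and interesting. Given a description, one can decide in polynomial time whether its class is some $[X]$, and if so compute $X$.*

*(b) We have $N\le2|\mathcal X|$, and all but one of the $N$ classes are interesting.*

*(c) The class $[X]$ has a member of length at most $\ell$ if and only if checker $\beta$ accepts $z^\beta(X)$ for some mode $\beta$. The labels of any such member specify $\beta$ and an accepting choice of options.*

*Proof.* Three quarters of the records are positive. A description containing a constraint $(A_\tau=0)$ selects only negative records, so it has $\hat q\le\frac12\cdot\frac14<q^*$. The empty description has $q=0$ and $\hat q=1/4$. A non-empty set of tiles selects all positive records and no all-zero record, so it has

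$$q\ge\sqrt{3/4}\,\left(\frac{12}{13}-\frac34\right)>\frac17 .$$

Consider a non-empty set $H$ of tiles and a cell $e$. If no tile of $H$ is defined on $e$, then $H$ selects all $d$ records $D_{e,a}$. If the tiles defined on $e$ agree on a value $a$, it selects only $D_{e,a}$. Otherwise it selects none of them. Hence the members of $[X]$ are exactly the sets of tiles that agree with $X$ and whose domains cover $U$. This proves (a).

The same case distinction gives $N\le(d+2)^{|U|}+1$. Since $|U|=(4\kappa+3)\ell\le 2d/\sqrt b$ by (1), this is at most $e^{4/\sqrt b}\,d^{|U|}+1\le2|\mathcal X|$. This proves (b).

For (c), suppose that checker $\beta$ accepts $z^\beta(X)$. Restricting $X$ to $R_{\beta,i}$ and the option chosen for slot $i$ gives a large tile. These $\ell$ tiles cover $U$.

Conversely, let $H\in[X]$ have length at most $\ell$. It has to cover the $2\ell$ cells $o_i$ and $l^1_i$. A large tile covers two of them and a small tile at most one. So $H$ consists of exactly one large tile for each slot $i$, say of mode $\beta(i)$. If $\beta_j(i)=0$ and $\beta_j(i+1)=1$ for some $i$ and $j$, then $l^j_{i+1}$ is not covered. As the slots are arranged cyclically, all tiles have the same mode $\beta$. They agree with $X$, so their options come from the lists for $z^\beta(X)$. The sets $R_{\beta,i}$ avoid $P^\beta$, so these options cover $P^\beta$. □

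## 5 Deficient Seeds and List Recovery

In this section we compress sketches to $r$ field elements. We show that *every* large subset of $\mathcal X$ is hashed evenly by almost all seeds, and that strings encoded by the exceptional seeds can be recovered.

A **seed** is an element $\omega\in F^{4k}$. It specifies a polynomial $\pi$ of degree less than $k$, points $\gamma_1,\dots,\gamma_k\in F$, and an $r\times k$ Toeplitz matrix $M$. This takes $3k+r-1$ of its entries, and the others are ignored. Fix distinct points $\xi_L\in F$ for the lines. For a string $z$ define

$$\alpha_L=\pi(\xi_L),\qquad y=\mathrm{sk}_\alpha(z),\qquad h_\omega(z)=M\,\big(y(\gamma_1),\dots,y(\gamma_k)\big)^{\mathsf T}\in F^r, \tag{3}$$

where $y$ is read as the coefficient vector of a polynomial of degree less than $4g$.

**Lemma 5** *If $z$ and $z'$ differ in at least $k$ slots, then $h_\omega(z)=h_\omega(z')$ holds for at most a fraction $p+2d^{-k/2}$ of the seeds.*

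*Proof.* By Lemma 2 we have $z_L\ne z'_L$ for some $k$ lines. Their points $\alpha_L$ are independent and uniform. So the sketches coincide with probability at most $(\lambda g/d)^k\le d^{-k/2}$. Two distinct sketches agree at all $\gamma_j$ with probability at most $(4g/d)^k\le d^{-k/2}$. Finally, a uniform Toeplitz matrix maps a fixed non-zero vector to zero with probability $d^{-r}=p$. □

**Definition 3 (Deficient Seed).** *A seed $\omega$ is **deficient** for $\mathcal Y\subseteq\mathcal X$ if there are values $v_\beta\in F^r$, one for each mode, such that*
$$\sum_\beta\big|\{X\in\mathcal Y: h_\omega(z^\beta(X))=v_\beta\}\big|<2.9\,p\,|\mathcal Y|.$$

For perfectly uniform hash values the sum would be $4p|\mathcal Y|$. One of the views may be constant on $\mathcal Y$, but by (2) essentially only one mode can be lost in this way. Set

$$\Theta=d^{(2\lambda+4)k+1}.$$

**Lemma 6** *If $|\mathcal Y|\ge\Theta$, then at most $d^{45r}$ of the $d^{48r}$ seeds are deficient for $\mathcal Y$.*

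*Proof.* Let $B=d^{(\lambda+2)k}$. Call $X\in\mathcal Y$ *heavy* for $\beta$ if more than $|\mathcal Y|/B$ members of $\mathcal Y$ have the view $z^\beta(X)$ in mode $\beta$. Each mode has fewer than $B$ such views. By (2), at most $6B^2\le|\mathcal Y|/100$ members are heavy for two or more modes. Let $\mathcal Y_\beta$ consist of the members that are not heavy for $\beta$. Then

$$\sum_\beta|\mathcal Y_\beta|\ge2.97\,|\mathcal Y|.$$

At most $(\ell d^\lambda)^k\le d^{(\lambda+1)k}$ strings differ from a given string in fewer than $k$ slots. So at most $d^{-k}|\mathcal Y|^2$ ordered pairs in $\mathcal Y_\beta^2$, including the diagonal, have $\beta$-views that are this close. Lemma 5 applies to all other pairs.

Let $n_\beta(\omega,v)$ count the $X\in\mathcal Y_\beta$ with $h_\omega(z^\beta(X))=v$. Then

$$\mathbb E_\omega\sum_{v\in F^r}\big(n_\beta(\omega,v)-p|\mathcal Y_\beta|\big)^2=\mathbb E_\omega\sum_v n_\beta(\omega,v)^2-p|\mathcal Y_\beta|^2\le3d^{-k/2}|\mathcal Y|^2 .$$

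By Markov's inequality, the fraction of seeds for which some $n_\beta(\omega,v)$ is below $p|\mathcal Y_\beta|-p|\mathcal Y|/100$ is at most

$$4\cdot3\cdot10^4\,d^{2r-k/2}=120000\,d^{-4r}\le d^{-3r}.$$

For every other seed, the sum in Definition 3 is at least $(2.97-0.04)\,p|\mathcal Y|$ for all values $v_\beta$. □

Next we encode each input $w$ of $C$ by $d$ seeds. Let $f_w\in F[Y]$ be the polynomial of degree less than $s$ whose coefficients are the bits of $w$. Fix an irreducible $E\in F[Y]$ of degree $s$, and let $\eta=\lfloor d^{15/16}\rfloor+1$. For $\rho\in F$ define

$$f_{w,j}=f_w^{\,\eta^j}\bmod E,\qquad \omega(w,\rho)=\big(f_{w,0}(\rho),\dots,f_{w,4k-1}(\rho)\big).$$

This is a Parvaresh–Vardy code. We include the known decoding argument for our parameters.

**Lemma 7 (Parvaresh and Vardy [13]; Guruswami, Umans, and Vadhan [10])** *Given a set $T$ of at most $d^{45r}$ seeds, one can compute in time $d^{O(k)}$ a list that contains every $w$ with $\omega(w,\rho)\in T$ for at least $d/100$ values of $\rho$.*

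*Proof.* We have $\eta^{4k}>d^{45r}$. Linear algebra therefore yields a non-zero polynomial $\Psi(Z_0,\dots,Z_{4k-1})$ over $F$ that has degree less than $\eta$ in each variable and vanishes on $T$.

For $w$ as in the statement, $\Psi(f_{w,0}(Y),\dots,f_{w,4k-1}(Y))$ has at least $d/100$ roots. Its degree is at most $4k(\eta-1)(s-1)<d/100$ by (1), so it is zero. Thus $f_w$ is a root of

$$\Psi^*(Z)=\Psi(Z,Z^\eta,\dots,Z^{\eta^{4k-1}})$$

in the field $F[Y]/(E)$. Distinct monomials of $\Psi$ give distinct powers of $Z$. Hence $\Psi^*$ is non-zero and has degree less than $\eta^{4k}$. In characteristic two, its roots can be found deterministically in time polynomial in its degree and the logarithm of the field size [1]. □

## 6 Memory Lower Bounds

We now attach the circuit $C$ to the dataset. A **test** of a solution $w\in W$ is a triple $(w,\rho,\beta)$ with $\rho\in F$ and a mode $\beta$. A **target map** is an $\mathbb F_2$-affine map $v$ from the binary encodings of such triples to $F^r$. Given $v$, we say that $X\in\mathcal X$ **passes** the test $(w,\rho,\beta)$ if

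$$h_{\omega(w,\rho)}(z^\beta(X))=v(w,\rho,\beta).$$

For fixed $X$ and a uniformly random target map, these events have probability $p$ and are pairwise independent. The expected number of tests passed by $X$ is

$$4dKp\le1/100. \tag{4}$$

**Lemma 8** *For every target map $v$ there is a dataset $\mathcal D_v$ as in Construction 1 in which $[X]$ has a member of length at most $\ell$ if and only if $X$ passes some test. The labels of any such member specify a test that $X$ passes.*

*Proof.* For each mode $\beta$, define a circuit $V_\beta(\alpha,y,(w,\rho))$ as follows. It checks that $C(w)=1$ and computes the seed $\omega(w,\rho)$. It then checks that $\alpha$ is the vector prescribed by (3), and that the last expression in (3), evaluated on $y$, equals $v(w,\rho,\beta)$.

The seed and the target value take $(s\log b)^{O(1)}$ gates. The two checks take $O(gk)$ field operations. So $V_\beta$ has size $b\,(s\log b)^{O(1)}$, which is at most $b^2$ for large $c_0$. Apply Lemma 3 to the four circuits, and then Lemma 4(c). □

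Now we can prove the main result. The functions $S$ and $\Delta$ below are non-decreasing and take positive integer values.

**Theorem 9** *There is an absolute constant $a$ with the following property. Suppose that a deterministic algorithm solves Problem 1 or Problem 2 on the datasets of Construction 1 in time $N\cdot\Delta(x)$ and space $S(x)$, where $x$ is the input size. Then there is a decoder such that every circuit of size $s\ge2$ with $K$ solutions has an advice string of length at most $s^aS(s^a)$, from which the decoder lists all solutions in time polynomial in $s$, $K$, $S(s^a)$, and $\Delta(s^a)$.*

*Proof.* The case $K=0$ is trivial, so let $C$ be as before. Choose $a$ so large that the inputs built from the datasets $\mathcal D_v$ have size at most $s^a$. Write $S$ and $\Delta$ for the values at $s^a$.

*Segments.* Let $\Lambda=\Theta/p^2$. This is a power of $d$, it is $d^{O(k)}=\mathrm{poly}(s,K)$, and by (1) it divides $|\mathcal X|=d^{|U|}$. By Lemma 4(b), the run on $\mathcal D_v$ has at most $2|\mathcal X|\Delta$ steps. Cut it into $|\mathcal X|/\Lambda$ consecutive, possibly empty *segments* of at most $2\Lambda\Delta$ steps.

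The advice contains $C$, the parameters, the lines, the representation of $F$, the points $\xi_L$, and $E$. It also specifies one or more segments. A segment is specified by $v$, the dataset $\mathcal D_v$ with its tile labels, the initial configuration, and the number of steps. That number is at most $2^S$, because a halting run repeats no configuration. So one segment takes $s^{O(1)}+O(S)$ bits. The decoder can replay the segment and, by Lemma 4(a), identify the full classes printed in it.

*Recovery.* Given a set $\mathcal Y\subseteq\mathcal X$ with $\Theta\le|\mathcal Y|\le2\Lambda\Delta$, the decoder computes all deficient seeds by exhaustive search. By Lemma 6 it can apply Lemma 7 to them. It keeps those strings of the resulting list that $C$ accepts. We call this step *recovery from $\mathcal Y$*. It takes time $\mathrm{poly}(s,K,\Delta)$, and it finds every $w\in W$ for which $\omega(w,\rho)$ is deficient for at least $d/100$ values of $\rho$.

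*Problem 1.* By (4) there is a target map $v$ for which at least $0.99|\mathcal X|$ elements of $\mathcal X$ pass no test. Each of their classes is printed at least once. Hence some segment prints at least $0.99\Lambda\ge\Theta$ distinct ones. The advice specifies this segment.

The decoder forms the set $\mathcal Y$ of all $X$ for which the segment prints a member of $[X]$ of length greater than $\ell$. All printed descriptions are minimum. By Lemma 8, $\mathcal Y$ therefore consists exactly of those $X$ whose class is printed in the segment and which pass no test. In particular $|\mathcal Y|\ge\Theta$.

For every $w\in W$ and $\rho\in F$, the values $v_\beta=v(w,\rho,\beta)$ make the sum in Definition 3 zero for the seed $\omega(w,\rho)$. So all these seeds are deficient, and recovery from $\mathcal Y$ yields $W$.

*Problem 2.* We run the algorithm with length-limit $\ell$. It now prints a full class $[X]$ exactly if $X$ passes a test, and it prints it only once, however many tests $X$ passes. We show that this forces some segment to contain too few classes that pass a second test.

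The decoder works in rounds, using one segment per round. Let $Q\ne\emptyset$ be the set of solutions not found in earlier rounds, and let $\mu=4d|Q|p$. For a target map $v$, let $\nu(X)$ be the number of tests of solutions in $Q$ that $X$ passes. Let $\mathcal Z$ be the set of all $X$ that have $\nu(X)\ge1$ and pass no test of a solution in $W\setminus Q$. For $X\in\mathcal Z$ define

$$\varphi(X)=0.6\,\mu-(\nu(X)-1),$$

and let $\varphi(X)=0$ outside $\mathcal Z$.

Fix $X$ and choose $v$ at random. By pairwise independence and (4), $X$ passes a given test and no other with probability at least $0.99p$. These events are disjoint for different tests, so $\Pr[X\in\mathcal Z]\ge0.99\mu$. On $\mathcal Z$ we have $\nu(X)-1\le\binom{\nu(X)}2$, and pairwise independence gives $\mathbb E\binom{\nu(X)}2\le\mu^2/2$. Thus

$$\mathbb E\,\varphi(X)\ge0.594\,\mu^2-0.5\,\mu^2\ge p^2,$$

where the last step uses $\mu\ge4dp$. For this round, fix a target map with $\sum_{X\in\mathcal Z}\varphi(X)\ge p^2|\mathcal X|$.

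The run on $\mathcal D_v$ prints each class $[X]$ with $X\in\mathcal Z$ *exactly once*, so the segments partition $\mathcal Z$. One of the $|\mathcal X|/\Lambda$ parts, say $\mathcal Y$, satisfies $\sum_{X\in\mathcal Y}\varphi(X)\ge p^2\Lambda=\Theta$. Since $\varphi\le1$, it follows that $|\mathcal Y|\ge\Theta$. Since the sum is positive, it also follows that

$$\sum_{X\in\mathcal Y}(\nu(X)-1)\le0.6\,\mu|\mathcal Y|=2.4\,dp\,|Q|\,|\mathcal Y|. \tag{5}$$

The advice for this round specifies the segment of $\mathcal Y$. The decoder computes $\mathcal Y$ by taking the full classes printed in the segment and discarding those that pass a test of a known solution. For each $X\in\mathcal Y$, the printed description specifies a test that $X$ passes (Lemma 8). This test belongs to a solution in $Q$, which the decoder records. It then performs recovery from $\mathcal Y$.

Let $Q'\subseteq Q$ be the solutions found in neither way. We count the pairs consisting of an $X\in\mathcal Y$ and a test of a solution in $Q'$ that $X$ passes.

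- Each $X\in\mathcal Y$ passes a test of a solution in $Q\setminus Q'$. So it occurs in at most $\nu(X)-1$ pairs.
- For each $w\in Q'$, at least $0.99d$ values of $\rho$ give a seed $\omega(w,\rho)$ that is not deficient. So the tests of $w$ occur in at least $0.99d\cdot2.9\,p|\mathcal Y|$ pairs.

Together with (5) this gives $2.871\,|Q'|\le2.4\,|Q|$, and hence $|Q'|<0.84\,|Q|$. As $K\le2^s$, all solutions are found after $O(s)$ rounds.

In both cases the advice has length at most $s^aS$ for a sufficiently large absolute constant $a$. The decoding time is polynomial in $s$, $K$, $S$, and $\Delta$. □

Taking $S$ and $\Delta$ to be polynomials gives the result announced in the introduction.

**Corollary 10** *Unless solution sets are compressible, no deterministic algorithm solves Problem 1 or Problem 2 in time $N\cdot\mathrm{poly}(n,m)$ and space $\mathrm{poly}(n,m)$. This holds already for binary attributes, the binomial test quality function with threshold $1/7$, and datasets in which all but one class of the search space are interesting.*

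An algorithm for the non-redundant subgroup discovery problem of [4] solves Problem 1, so the corollary applies to that problem too. The same proof covers a listing problem that involves no quality function.

**Corollary 11** *Consider the following task: given a family of finite sets and a number $\ell$, list exactly one subfamily of size at most $\ell$ for each distinct union of such a subfamily. This task can be solved with polynomial delay. Unless solution sets are compressible, it cannot be solved deterministically with polynomial delay in polynomial space.*

*Proof.* Breadth-first search with a dictionary of the unions seen so far has polynomial delay, as in [4].

For the lower bound, take a dataset of Construction 1 and associate with each tile $\tau$ the set of indices of the records with $A_\tau=0$. The unions of these sets correspond bijectively to the $N$ classes of the search space. After discarding the empty subfamily, a polynomial-delay algorithm for the task solves Problem 2 on this dataset in time $N\cdot\mathrm{poly}(n,m)$. Now apply Theorem 9. □

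## 7 Conclusion

*Discussion* If solution sets are not compressible, the store of visited classes in the exact algorithm of [4] cannot be replaced by any deterministic polynomial-space method that keeps polynomial time per class. There are two separate obstacles, and each suffices on its own. One is certifying that no shorter description exists. The other is avoiding duplicates under a length-limit that is part of the input. Since configurations enter the proof only as advice, the bound also holds after unlimited preprocessing that prints nothing and leaves polynomially many bits.

Some unproved assumption is needed for such a result. If **P** = **NP**, then closed set listing combined with exact set covering solves both problems in polynomial space and polynomial time per class. A stronger assumption gives a stronger bound. Suppose that, for some $\varepsilon>0$, advice of length $2^{s^\varepsilon}$ and time $\mathrm{poly}(K,2^{s^\varepsilon})$ do not suffice to list the solutions of all large circuits. Then Theorem 9 excludes algorithms with $S(x),\Delta(x)\le2^{x^\delta}$ for $\delta=\varepsilon/(2a)$.

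*Future Work* Our result concerns running times linear in $N$. It gives no lower bound against time $N^{1+\varepsilon}$. The proof also depends on telling length $\ell$ from length $\ell+1$, so it does not settle whether the logarithmic approximation factor of the greedy approach is optimal in polynomial space. That question appears to require a gap version of Construction 1.

## References

1. E. R. Berlekamp. Factoring polynomials over large finite fields. *Math. Comp.*, 24:713–735, 1970.
2. N. Bitansky, Y. T. Kalai, and O. Paneth. Multi-collision resistance: a paradigm for keyless hash functions. In *STOC*, 2018.
3. N. Bitansky and H. Lin. One-message zero knowledge and non-malleable commitments. In *TCC*, 2018.
4. M. Boley and H. Grosskreutz. Non-redundant subgroup discovery using a closure system. In *ECML/PKDD*, 2009.
5. A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 11(2):287–297, 1982.
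6. F. Capelli and Y. Strozecki. Geometric amortization of enumeration algorithms. In *STACS*, 2023. arXiv:2108.10208.
7. H. Dell and D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *J. ACM*, 61(4), 2014.
8. L. A. Goldberg. *Efficient Algorithms for Listing Combinatorial Structures*. Cambridge University Press, 1993.
9. H. Grosskreutz and D. Paurat. Fast and memory-efficient discovery of the top-k relevant subgroups in a reduced candidate space. In *ECML/PKDD*, 2011.
10. V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 56(4), 2009.
11. M. Hall, Jr. A combinatorial problem on abelian groups. *Proc. Amer. Math. Soc.*, 3:584–587, 1952.
12. D. S. Johnson, M. Yannakakis, and C. H. Papadimitriou. On generating all maximal independent sets. *Inf. Process. Lett.*, 27(3):119–123, 1988.
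13. F. Parvaresh and A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. In *FOCS*, 2005.
14. Y. Strozecki. *Enumeration Complexity: Incremental Time, Delay and Space*. Habilitation thesis, Université de Versailles Saint-Quentin-en-Yvelines, 2021. arXiv:2309.17042.
15. T. Uno, T. Asai, Y. Uchida, and H. Arimura. An efficient algorithm for enumerating closed patterns in transaction databases. In *Discovery Science*, pages 16–31, 2004.
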